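# Autoregressive second-order personalized PageRank on undirected graphs: tight bounds and conductance guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order personalized PageRank lets the previous node influence the next step of a random surfer. In the autoregressive model, this influence has strength α. We ask how far it can move the proximity vector, and whether the guarantees of local community detection survive. We answer both questions for weighted undirected graphs and 0 < α ≤ 1/4. With decay factor c, the first-order and second-order vectors are within ℓ₁ distance 2α + 18α²/√(1−c). Truncated at 1, this bound has the right order for every c ≥ 1/2. The average mass escaping from a set of conductance φ is at most (4φ/(1−c))^{1/γ}, where γ = 1 + 22α⁴/(1−c). The order of γ − 1 is optimal when 1−c is at most a small constant times α². Thus the critical restart probability is α⁴, whereas standard perturbation bounds require it to exceed α. For small φ, suitable c, and half of the set's query nodes by volume, a sweep finds conductance O(√φ + α) up to a logarithmic factor. A simple correction of the vector improves α to α². Neither additive term can be improved by more than logarithmic factors for sweep thresholds of at least n⁻² on n nodes. All lower bounds use unweighted graphs of maximum degree four.

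**Keywords** Second-order random walk · Autoregressive model · Personalized PageRank · Conductance

## 1 Introduction

Personalized PageRank is a standard way to score the nodes of a graph by their closeness to a query node. On undirected graphs it comes with two guarantees [1]. A surfer started at a typical node of a low-conductance set tends to stay there, and sorting the nodes by degree-normalized score reveals a low-conductance set.

Wu et al. [19,20] introduced a version in which the surfer remembers the previous node. When no trajectory data are available, they use an autoregressive model with memory strength α. They prove that α = 0 recovers the first-order measure. With α = 0.2, they report that the F-score of PageRank-Nibble improves by 18–62%, and they attribute this to the surfer being retained in its community. This raises a quantitative question. *How much memory can be added before the first-order behavior and its guarantees are lost?*

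Figure 1 shows that the guarantees are at risk. On this chain of triangles, the first-order surfer has no preferred direction. We will see that the second-order surfer is biased to the right for every α > 0. Such chains can carry the surfer out of a community.

```
          z                 z                 z
         / \               / \               / \
  ... --x---y-------------x---y-------------x---y-- ...
        |                 |                 |
        l                 l                 l
```
**Fig. 1** A ratchet. Nodes x, y, z have degrees 4, 3, 2

However, the bias per triangle is only of order α², although the transition probabilities change by order α. We show that this cancellation occurs on every undirected graph, whatever its degrees and weights. Informally, a drift of α² overtakes diffusion after α⁻⁴ steps, which explains the fourth power in our results.

The paper makes three contributions, all for undirected graphs and 0 < α ≤ 1/4.

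1. For c ≥ 1/2, we determine the worst-case ℓ₁ distance between first-order and second-order personalized PageRank. It is Θ(min{1, α + α²/√(1−c)}) (Sect. 4).
2. We bound the mass escaping from a set by a power of its conductance. When 1−c is at most a small constant times α², the best exponent is 1/(1 + Θ(α⁴/(1−c))) (Sect. 5).
3. We prove a conductance guarantee for second-order sweeps with additive loss O(α). A correction reduces the loss to O(α²), up to a logarithmic factor. We give nearly matching lower bounds for thresholds of at least n⁻² (Sect. 6).

## 2 Related work

The autoregressive model of [19,20] adapts Raftery's high-order Markov chains [14] by restricting moves to edges and renormalizing. Other forms of PageRank with memory appear in [7,15]. Later work studies efficient sampling of second-order walks, including rejection sampling [17]. Fasino et al. [6] derive equations for their hitting and return times.

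The closest structural results concern node2vec [8], which also reweights moves along triangles. Avena et al. [2] treat ergodicity and recurrence, and prove a form of reversibility on regular graphs. Schroeder and Stegehuis [16] compute stationary distributions on household models and on a triangle with pendant edges. These works give no bounds on personalized PageRank or its sweeps.

The usual stability argument for PageRank [10], applied to the walk on edges, bounds our distance by 2α/(1−c). We know of no better earlier bound, and of no earlier conductance guarantee for the autoregressive model. The analysis of Andersen et al. [1] uses the degree-proportional stationary distribution, which memory destroys.

We cut the walk at renewal times, following the splitting method [11]. The resulting chain resembles the biased walks of Azar et al. [3]; see [12] for recent robustness results on regular expanders. Our estimates use the Stroock–Varopoulos inequality [18] and the known principle that entropy controls ℓ₁ gradients (see, e.g., [4]). Drift caused by memory is familiar from Parrondo's games [13]. The new ingredients are the cancellation and degree-free domination in Lemma 2, and the ratchet that shows them to be sharp.

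## 3 The renewal structure of the walk

Unless stated otherwise, graphs are finite, connected and undirected, with positive edge weights, no self-loops, and n ≥ 2 nodes. **We assume 0 < α ≤ 1/4 throughout.** Constants in O, Ω and Θ are absolute. Distributions are row vectors, and inequalities between vectors or matrices are entrywise. Table 1 collects the notation.

**Table 1** Main symbols

| Symbols | Definitions |
|---|---|
| $O_i,\ w_{i,j},\ w_i$ | Neighbors of $i$; edge weight; weighted degree |
| $\mathbf P$ | First-order transition matrix, $p_{i,j}=w_{i,j}/w_i$ |
| $\alpha,\ \beta$ | Memory strength; $\beta=\alpha/(1-\alpha)\le 1/3$ |
| $c,\ \epsilon$ | Decay factor in $(0,1)$; $\epsilon=1-c$ |
| $q,\ \mathbf q$ | Query node; its indicator vector |
| $\boldsymbol\nu,\ \mathbf r$ | First-order and second-order personalized PageRank |
| $\mathrm{vol}(S),\ \mathrm{cut}(S)$ | $\sum_{i\in S}w_i$; total weight of edges leaving $S$ |
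| $\phi(S)$ | Conductance, $\mathrm{cut}(S)/\mathrm{vol}(S)$ |
| $\mathcal E(f,g)$ | $\sum_{\{i,j\}\in E}w_{i,j}(f_i-f_j)(g_i-g_j)$ |
| $\mathrm{TV}(f)$ | $\sum_{\{i,j\}\in E}w_{i,j}\lvert f_i-f_j\rvert$ |
| $\lVert g\rVert^2$ | $\sum_i w_i g_i^2$ |

### 3.1 The autoregressive model

The surfer starts at $X_0=q$ and takes its first step according to $\mathbf P$. After a step from $i$ to $j$, it moves to $k\in O_j$ with probability [20]

$$p_{i,j,k}=\frac{(1-\alpha)p_{j,k}+\alpha p_{i,k}}{1-\alpha+\alpha\theta_{i,j}},\qquad \theta_{i,j}=\sum_{k\in O_j}p_{i,k}. \tag{1}$$

The proximity vectors are given by $r_i=\epsilon\sum_{t\ge0}c^t\,\mathbb P[X_t=i]$ and $\boldsymbol\nu=\epsilon\mathbf q+c\boldsymbol\nu\mathbf P$.

Equation (1) can be sampled by independent trials. In each trial, one of two things happens.

- With probability $1-\alpha$, the surfer *forgets* $i$ and draws its next node from $p_{j,\cdot}$.
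- With probability $\alpha$, it *proposes* a node $k$ drawn from $p_{i,\cdot}$. If $k\in O_j$, it moves there by a *memory step*. Otherwise it starts another trial.

A memory step to $k$ has overall probability at most $\beta p_{i,k}$. Forgetting has overall probability

$$\zeta_{i,j}=\frac{1-\alpha}{1-\alpha+\alpha\theta_{i,j}}\ge1-\alpha .$$

### 3.2 The skeleton chain

Call $t$ a *renewal time* if $t=0$ or the surfer forgets when leaving $X_t$. The steps between consecutive renewal times form a *block*. The positions at renewal times form a Markov chain on $V$, which we call the *skeleton*. Let $\mathbf K$ be its transition matrix. Let $\mathbf K_c$ be defined in the same way, with a block of $\ell$ steps weighted by $c^\ell$. Put

$$\hat r_i=\epsilon\sum_{t\ge0}c^t\,\mathbb P[X_t=i,\ t\text{ is a renewal time}],\qquad \boldsymbol\mu=\epsilon\sum_{t\ge0}c^t\mathbf q\mathbf K^t .$$

**Lemma 1** *We have $\hat{\mathbf r}=\epsilon\sum_{t\ge0}\mathbf q\mathbf K_c^t\le\boldsymbol\mu$ and $(1-\alpha)\mathbf r\le\hat{\mathbf r}\le\mathbf r$. Consequently, $\|\mathbf r-\boldsymbol\mu\|_1\le2\alpha$.*

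*Proof* Summing over the renewal times gives the identity, and $\mathbf K_c\le c\mathbf K$ gives the first inequality. The second statement follows from $1-\alpha\le\zeta_{i,j}\le1$. The probability vectors $\mathbf r$ and $\boldsymbol\mu$ both dominate $\hat{\mathbf r}$, whose mass is at least $1-\alpha$. □

The next lemma shows that the skeleton has no term linear in α.

**Lemma 2** *There is a stochastic matrix $\mathbf K'$ such that*

$$\mathbf K=(1-\alpha^2)\mathbf P+\alpha^2\mathbf K',\qquad \mathbf K'\le\sum_{\ell\ge1}b_\ell\mathbf P^\ell,$$

*where $b_\ell\ge0$, $\sum_\ell\ell b_\ell\le9$ and $\sum_\ell(2^\ell-1)b_\ell\le17$.*

*Proof* A block contains exactly $N$ proposals, accepted or not, with probability $(1-\alpha)\alpha^N$. This number is independent of the nodes drawn. Let the block start at $i$.

If $N=0$, its end has law $p_{i,\cdot}$. If $N=1$, the first node $j$ and the proposal $k$ are independent samples from $p_{i,\cdot}$. The block ends at $k$ if they are adjacent, and at $j$ otherwise. Adjacency is symmetric, so for every $v$,

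$$\mathbb P[k=v,\ j\text{ and }k\text{ adjacent}]=\mathbb P[j=v,\ j\text{ and }k\text{ adjacent}].$$

Hence the end again has law $p_{i,\cdot}$. Take $\mathbf K'$ to be the transition matrix conditioned on $N\ge2$, an event of probability $\alpha^2$.

Now fix $N$ and a set of $a$ proposals. The probability that exactly these are accepted and that the block visits $i=v_0,v_1,\dots,v_{a+1}$ is at most

$$p_{v_0,v_1}\prod_{t=2}^{a+1}p_{v_{t-2},v_t}. \tag{2}$$

This product describes two independent first-order walks from $i$, one on the odd indices and one on the even indices. Summing over all $v_1,\dots,v_a$ gives the $(i,v_{a+1})$ entry of $\mathbf P^{\lfloor a/2\rfloor+1}$. Therefore

$$\mathbf K'\le\sum_{N\ge2}(1-\alpha)\alpha^{N-2}\sum_{a=0}^N\binom Na\mathbf P^{\lfloor a/2\rfloor+1},$$

which defines the $b_\ell$. Finally,

$$\sum_a\binom Na(\lfloor a/2\rfloor+1)=2^{N-2}(N+3),$$
$$\sum_a\binom Na(2^{\lfloor a/2\rfloor+1}-1)\le2(1+\sqrt2)^N-2^N.$$

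Both right-hand sides increase with $N$, so their averages with weights $(1-\alpha)\alpha^{N-2}$ are largest at $\alpha=1/4$. There they equal $9$ and $16.05\ldots$. □

For any vector $\boldsymbol\xi\ge0$ and function $F$, telescoping along a walk gives

$$\sum_{i,j}\xi_i[\mathbf P^\ell]_{i,j}(F_j-F_i)_+\le\sum_{t=0}^{\ell-1}\sum_{i,j}[\boldsymbol\xi\mathbf P^t]_i\,p_{i,j}(F_j-F_i)_+ . \tag{3}$$

For $\xi_i=w_i$, the right-hand side equals $\ell\,\mathrm{TV}(F)$. Lemma 2 then yields

$$\sum_{i,j}w_iK'_{i,j}(F_j-F_i)_+\le9\,\mathrm{TV}(F). \tag{4}$$

We will also use the following consequence of the Cauchy–Schwarz inequality:

$$\mathrm{TV}(g^2)\le\sqrt{2\mathcal E(g,g)}\,\|g\|. \tag{5}$$

### 3.3 Ratchets

We next show that the α² term does not cancel. A *cell* is a triangle $x,y,z$ with a pendant node $l$ attached to $x$. A *ratchet* is a sequence of cells $(x_t,y_t,z_t,l_t)$ joined by the edges $\{y_t,x_{t+1}\}$, as in Fig. 1. It may be two-way infinite or cyclic. A ratchet of length $L$ *from $u$ to $v$* has cells $1,\dots,L$ and the extra edges $\{u,x_1\}$ and $\{y_L,v\}$. In all our constructions, weights are 1 and the only triangles are those of the cells.

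**Lemma 3** *In such a graph, the following hold.*

*(i) The skeleton either stays put or crosses an edge, and $K_{i,j}=\Theta(1)$ on edges. Along a noncyclic ratchet, it satisfies detailed balance with a measure $w_i\eta_i$. Here $\eta$ is equal at the ends of each non-triangle edge, varies by a bounded factor within a cell, and satisfies*

$$\frac{\eta_y}{\eta_x}=\chi:=1+\frac{\beta^2}{(4+\beta)(6+5\beta)}. \tag{6}$$

*(ii) $\mathbf K_c\ge c^4\mathbf K$.*

*(iii) In each cell with $l\ne q$, we have $r_l=c\,\hat r_x/4$ and $r_x\ge(1+c^2\alpha/22)\,\hat r_x$.*

*Proof* (i) A block starting along a non-triangle edge ends after one step, so $w_iK_{i,j}=1$ on such edges. Any other block circles one triangle $\{i,j,k\}$. After the step $(i,j)$, it continues with probability $\rho_i=\beta/(w_i+\beta)$. Let $\Pi=\rho_i\rho_j\rho_k$. Summing over both directions and over the number of full turns gives

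$$w_iK_{i,j}=\frac{(1-\rho_i)+\rho_i(1-\rho_k)}{1-\Pi}=\frac{1-\Pi/\rho_j}{1-\Pi}.$$

This number lies in $[69/70,1]$, and within the triangle it depends only on $j$. Taking $\eta_j$ proportional to it gives detailed balance. In particular,

$$\frac{\eta_y}{\eta_x}=\frac{1-\rho_x\rho_z}{1-\rho_y\rho_z}=\frac{24+26\beta+6\beta^2}{24+26\beta+5\beta^2}=\chi .$$

(ii) Given its first step and its end, a block has expected length at most $3+3\Pi/(1-\Pi)\le4$. Apply Jensen's inequality.

(iii) Node $l$ can be entered only after a renewal at $x$, which gives the identity. After a renewal at $x$, the surfer may step to $z$, forget, return to $x$, and then not forget. This has probability at least $\frac14\cdot\frac34\cdot\frac12\cdot\frac\alpha2\ge\frac\alpha{22}$. Hence $r_x-\hat r_x\ge c^2\alpha\hat r_x/22$. □

Note that $\ln\chi=\Theta(\alpha^2)$ and $\chi<1.01$. The cancellation does not occur for node2vec. With weight $1+\beta$ on triangle moves and weight 1 on other moves, [16, Theorem 4.2] gives the ratio $1+\beta/(12+3\beta)$ between the stationary flows on outer edges at corners of degrees 4 and 3.

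Ratchets can be assembled into larger graphs. Let $B$ have maximum degree at most 4 and a root $o$, and call the distance from $o$ the *depth*. Assume that every edge joins consecutive depths. Form $B[L]$ by replacing each edge with a ratchet of length $L$ from its deeper end to its shallower end. Call the nodes of $B$ *junctions*, and put $\Lambda=\chi^L$.

**Lemma 4** *The skeleton on $B[L]$ is reversible, with measure $w_v\Lambda^{-d}$ at a junction $v$ of depth $d$. Its successive distinct junctions form a Markov chain on $B$, in which each shallower neighbor is $\Lambda$ times as likely as each deeper neighbor. If $\Lambda\le4$, the skeleton reaches a junction other than its starting node in $O(L^2)$ expected steps from anywhere.*

*Proof* Reversibility follows from Lemma 3(i). View the skeleton as an electrical network with loops [9]. Its ratchets are copies of one network, scaled by $\Lambda^{-1}$ at each further depth. The next junction is chosen in proportion to the effective conductances of the adjacent ratchets, which proves the second claim.

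If $\Lambda\le4$, rescale the at most four ratchets containing the starting node so that their edge conductances are $\Theta(1)$. This network has total weight $O(L)$ and effective resistances $O(L)$. Commute time equals total weight times effective resistance [9, Chap. 10], which proves the last claim. □

## 4 The distance from the first-order measure

### 4.1 The upper bound

Lemmas 1 and 2 immediately give a bound of order $\alpha+\alpha^2/\epsilon$. An entropy argument replaces $\epsilon$ by its square root.

**Theorem 1** *For every graph, query node and $c\in(0,1)$,*

$$\|\mathbf r-\boldsymbol\nu\|_1\le2\alpha+\frac{18\,\alpha^2}{\sqrt{1-c}} .$$

*Proof* By Lemma 1, it suffices to show $\|\boldsymbol\mu-\boldsymbol\nu\|_1\le18\alpha^2/\sqrt\epsilon$. The identity

$$\boldsymbol\mu-\boldsymbol\nu=c(\boldsymbol\mu-\boldsymbol\nu)\mathbf P+c\alpha^2\boldsymbol\mu(\mathbf K'-\mathbf P)$$

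gives the bound $2c\alpha^2/\epsilon$, which settles $c<1/2$.

Let $c\ge1/2$. Both vectors are positive. Put $f_i=\mu_i/\nu_i$ and $H=\sum_i\mu_i\ln f_i$. The equations $\boldsymbol\mu=\epsilon\mathbf q+c\boldsymbol\mu\mathbf K$ and $\boldsymbol\nu=\epsilon\mathbf q+c\boldsymbol\nu\mathbf P$ give

$$\epsilon H=\epsilon\ln f_q+c\sum_{i,j}\nu_iK_{i,j}f_i\ln\frac{f_j}{f_i},\qquad c\sum_{i,j}\nu_ip_{i,j}(f_j-f_i)=\epsilon(1-f_q).$$

With $\delta(a,b)=a\ln(a/b)-a+b\ge0$, define

$$D=c\sum_{i,j}\nu_ip_{i,j}\,\delta(f_i,f_j),\qquad W=c\sum_{i,j}\nu_ip_{i,j}(f_j-f_i)_+ .$$

Substituting the decomposition of Lemma 2, we obtain

$$\epsilon H=\epsilon\big[\ln f_q+(1-\alpha^2)(1-f_q)\big]-(1-\alpha^2)D+c\alpha^2\sum_{i,j}\nu_iK'_{i,j}f_i\ln\frac{f_j}{f_i}.$$

We bound the three terms in turn. Maximizing over $f_q$ shows that the bracket is at most $-\ln(1-\alpha^2)-\alpha^2\le\alpha^4$.

Next, $\delta(a,b)\ge(b-a)_+^2/(2b)$ and $c\sum_{i,j}\nu_ip_{i,j}f_j\le1$. The Cauchy–Schwarz inequality therefore gives $W^2\le2D$.

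Finally, $f_i\ln(f_j/f_i)\le(f_j-f_i)_+$, and $\boldsymbol\nu\mathbf P\le\boldsymbol\nu/c\le2\boldsymbol\nu$. By (3) and Lemma 2, the last term is at most $\alpha^2W\sum_\ell(2^\ell-1)b_\ell\le17\alpha^2W$. Altogether,

$$\epsilon H\le\tfrac12\alpha^4-\tfrac{15}{32}W^2+17\alpha^2W\le155\,\alpha^4 .$$

Pinsker's inequality $\|\boldsymbol\mu-\boldsymbol\nu\|_1\le\sqrt{2H}$ finishes the proof. □

Averaging over $q$ gives the same bound for non-personalized second-order PageRank.

### 4.2 The lower bound

**Theorem 2** *For every $c\in[1/2,1)$, there are an unweighted graph of maximum degree 4 and a query node with*

$$\|\mathbf r-\boldsymbol\nu\|_1=\Omega\Big(\min\Big\{1,\ \alpha+\frac{\alpha^2}{\sqrt{1-c}}\Big\}\Big).$$

*Proof* Take the two-way infinite ratchet with $q=x_0$. Lemmas 1 and 3 apply unchanged. Keeping only the cells with $|t|\le N$ changes both vectors by $O(c^N)$ in $\ell_1$, so it suffices to treat the infinite graph. Write $\Delta=\|\mathbf r-\boldsymbol\nu\|_1$. In each cell, $\nu_x\ge(\nu_y+\nu_z+\nu_l)/6$. Hence $\sum_t\nu_{x_t}\ge1/7$.

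*The linear term.* The functional $\mathbf v\mapsto\sum_t(cv_{x_t}/4-v_{l_t})$ vanishes at $\boldsymbol\nu$, so its value at $\mathbf r$ is at most $\Delta$. By Lemmas 1 and 3(iii), this value is $\Omega(\alpha)\sum_tr_{x_t}$. Since $\sum_tr_{x_t}\ge1/7-\Delta$, we get $\Delta=\Omega(\alpha)$.

*The quadratic term.* Let $T=\lfloor1/(400\sqrt\epsilon)\rfloor$. If $T=0$, the linear term already proves the theorem, so assume $T\ge1$. Reversibility and translation invariance give $\mu_{x_{-t}}=\chi^{-t}\mu_{x_t}$ and $\nu_{x_{-t}}=\nu_{x_t}$. Thus, for $t\ge1$,

$$|\mu_{x_t}-\nu_{x_t}|+|\mu_{x_{-t}}-\nu_{x_{-t}}|\ge(1-\chi^{-t})\nu_{x_t}. \tag{7}$$

We now show that $\boldsymbol\nu$ is spread out. Put $g_i=\nu_i/w_i$ and $M=\max_ig_i$. The equation for $\boldsymbol\nu$ gives $\epsilon\|g\|^2+c\,\mathcal E(g,g)=\epsilon g_q$, so $\mathcal E(g,g)\le2\epsilon M$. Also $\|g\|^2\le M$. Since $g$ vanishes at infinity, (5) gives $M^2\le\mathrm{TV}(g^2)\le2\sqrt\epsilon\,M$.

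Hence $\nu_{x_t}\le8\sqrt\epsilon$ for all $t$, and $\sum_{t\ge T}\nu_{x_t}\ge(1/7-1/25)/2>1/20$. By (7) and Lemma 1,

$$\Delta+2\alpha\ge(1-\chi^{-T})/20=\Omega(\min\{1,\alpha^2/\sqrt\epsilon\}).$$

Together with $\Delta=\Omega(\alpha)$, this proves the theorem. □

## 5 Retention in a community

Write $\mathbf r^{q}$ for the second-order vector with query $q$. The *leakage* of a set $S$ is

$$\mathrm{leak}(S)=\sum_{q\in S}\frac{w_q}{\mathrm{vol}(S)}\sum_{i\notin S}r^q_i .$$

In the first order, leakage is at most $\phi(S)/\epsilon$ [1]. Theorem 1 transfers this bound only with an additive error, which does not vanish as $\phi(S)\to0$. The true effect of memory is on the exponent.

### 5.1 The upper bound

**Theorem 3** *Let $\gamma=1+22\alpha^4/\epsilon$. Every nonempty set $S$ in every graph satisfies*

$$\mathrm{leak}(S)\le\big(4\phi(S)/\epsilon\big)^{1/\gamma}.$$

*Proof* Let $T$ be the first time the surfer is outside $S$. Put $u_i=\mathbb E[c^T\mid X_0=i]$ for $i\in S$, and $u_i=0$ otherwise. Then $\sum_{i\notin S}r^q_i\le u_q$ for $q\in S$.

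Let $e_i$ be the probability that a block from $i$ visits $V\setminus S$. Conditioning on the first block gives

$$u_i\le e_i+c[\mathbf Ku]_i\qquad(i\in S). \tag{8}$$

The probability that a block begins with $v_0,\dots,v_{a+1}$ is at most $\beta^a$ times (2). Applying (3) to the indicator of $V\setminus S$, we get

$$\sum_{i\in S}w_ie_i\le\sum_{a\ge0}\beta^a(\lfloor a/2\rfloor+1)\,\mathrm{cut}(S)=\frac{1+\beta}{(1-\beta^2)^2}\,\mathrm{cut}(S)\le2\,\mathrm{cut}(S).$$

Put $g=u^{\gamma/2}$. The Stroock–Varopoulos inequality states that, for $a,b\ge0$ and $\gamma>1$,

$$(a-b)(a^{\gamma-1}-b^{\gamma-1})\ge\frac{4(\gamma-1)}{\gamma^2}(a^{\gamma/2}-b^{\gamma/2})^2 .$$

It bounds the contribution of $\mathbf P$, since $\sum_iw_iu_i^{\gamma-1}[\mathbf Pu-u]_i=-\mathcal E(u,u^{\gamma-1})$. For the contribution of $\mathbf K'$, convexity gives $u_i^{\gamma-1}(u_j-u_i)\le(g_j^2-g_i^2)/\gamma$, and we apply (4) and (5). Hence

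$$\begin{aligned}\sum_iw_iu_i^{\gamma-1}[\mathbf Ku-u]_i&\le-\frac{15(\gamma-1)}{4\gamma^2}\mathcal E(g,g)+\frac{9\alpha^2}{\gamma}\sqrt{2\mathcal E(g,g)}\,\|g\|\\&\le\frac{54\,\alpha^4}{5(\gamma-1)}\|g\|^2\le\frac\epsilon2\|g\|^2 .\end{aligned}$$

Multiply (8) by $w_iu_i^{\gamma-1}$ and sum, using $u\le1$. This gives

$$\|g\|^2\le2\,\mathrm{cut}(S)+c(1+\epsilon/2)\|g\|^2 .$$

Since $c(1+\epsilon/2)\le1-\epsilon/2$, we have $\sum_iw_iu_i^\gamma\le4\,\mathrm{cut}(S)/\epsilon$. Jensen's inequality completes the proof. □

For example, α = 0.2 and c = 0.8 give an exponent above 0.85.

### 5.2 The optimal exponent

Let $\kappa^*(\alpha,c)$ be the supremum of all $\kappa$ for which $\mathrm{leak}(S)/\phi(S)^\kappa$ is bounded over all graphs and all nonempty sets with $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$.

**Theorem 4** *There is an absolute constant $a_0>0$ such that, whenever $1-c\le a_0\alpha^2$,*

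$$\frac1{\kappa^*(\alpha,c)}-1=\Theta\Big(\frac{\alpha^4}{1-c}\Big).$$

*The same holds if only unweighted graphs of maximum degree 4 are allowed.*

*Proof* Theorem 3 gives the upper bound. For the lower bound, let $B$ be the complete binary tree of depth $h$, and let $S$ be one component of $B[L]-o$. Then $\phi(S)=1/\mathrm{vol}(S)=\Theta(2^{-h}/L)$. We may assume $c\ge1/2$, so that $c\ge e^{-2\epsilon}$. Lemmas 1 and 3(ii) give

$$r^q_o\ge\epsilon\sum_{t\ge0}e^{-8\epsilon t}[\mathbf K^t]_{q,o}. \tag{9}$$

We make two choices of $L$, and let $h\to\infty$ for each.

First choose $L=O(\alpha^{-2})$ with $3\le\Lambda\le4$. By Lemma 4, each move from a junction other than $o$ decreases the depth by at least $1/5$ in expectation. The skeleton therefore reaches $o$ from any node in $O(hL^2)$ expected steps. By (9) and Jensen's inequality, $\mathrm{leak}(S)\ge\epsilon\exp(-O(\epsilon hL^2))$. Hence

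$$\kappa^*=O(\epsilon/\alpha^4). \tag{10}$$

Next suppose $\Lambda\le3/2$. Each move from a junction of depth less than $h$ now increases the depth by at least $1/7$ in expectation. From $o$, the skeleton reaches the set $J$ of junctions of depth $h$ in $O(hL^2)$ expected steps. Reversibility and the symmetry of the two halves give

$$\sum_{q\in J\cap S}w_q[\mathbf K^t]_{q,o}=\Lambda^h\sum_{q\in J}[\mathbf K^t]_{o,q}.$$

By (9) and Jensen's inequality, there is an absolute constant $C$ with

$$\mathrm{leak}(S)\ge\epsilon\,\phi(S)\exp\big(h(L\ln\chi-C\epsilon L^2)\big).$$

Take

$$L=\Big\lfloor\min\Big\{\frac{\ln\chi}{2C\epsilon},\ \frac{\ln(3/2)}{\ln\chi}\Big\}\Big\rfloor,$$

which is at least 1 when $a_0$ is small enough. Then

$$1-\kappa^*\ge\frac{L\ln\chi}{2\ln2}=\Omega(\min\{1,\alpha^4/\epsilon\}). \tag{11}$$

In particular $\kappa^*\le1$, so (10) gives $1/\kappa^*=\Omega(\max\{1,\alpha^4/\epsilon\})$. Multiplying by (11) proves the claim. □

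## 6 Local community detection

The *sweep set* of a vector $\mathbf v$ at threshold $\tau$ is $\{i:v_i>\tau w_i\}$. In the first order, a typical query in $S$ yields a sweep set of conductance $O(\sqrt{\phi(S)\log|E|})$ on unweighted graphs [1]. Wu et al. substitute $\mathbf r$ into this method.

We also consider sweeping $\hat{\mathbf r}$. If $s_{(i,j)}$ is the edge proximity vector of [20], then

$$r_j=\epsilon\mathbf q_j+c\sum_is_{(i,j)},\qquad \hat r_j=\epsilon\mathbf q_j+c\sum_i\zeta_{i,j}\,s_{(i,j)} .$$

Thus the correction changes only the last aggregation step. In the Monte Carlo method of [20], a path ending with the edge $(i,j)$ would contribute $\zeta_{i,j}$ instead of 1. The theorems below concern the exact vectors.

### 6.1 The conductance guarantee

**Theorem 5** *Suppose $\phi(S)\le\varphi\le1/200$, and set $\epsilon=144\varphi+22\alpha^4$. For query nodes $q$ making up at least half of the volume of $S$, the vector $\hat{\mathbf r}$ has a nonempty sweep set $U$ with*

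$$\phi(U)\le5\sqrt{\epsilon\ln\frac{4\,\mathrm{vol}(S)}{w_q}}+39\alpha^2 .$$

*The same holds for $\mathbf r$ with $4\alpha$ added to the bound. In both cases the threshold is at least $1/(4\,\mathrm{vol}(S))$, so $\mathrm{vol}(U)\le4\,\mathrm{vol}(S)$.*

*Proof* Theorem 3 gives $\mathrm{leak}(S)\le1/6$. By Markov's inequality, the queries with $\sum_{i\in S}r_i\ge2/3$ make up at least half of the volume of $S$. Fix one of them. By Lemma 1, $\sum_{i\in S}\hat r_i\ge1/2$.

Put $\tau=1/(4\,\mathrm{vol}(S))$, $f_i=\hat r_i/w_i$, $F=\max(f,\tau)$ and $\psi=\ln(F/\tau)\ge0$. Multiply the inequality $\hat{\mathbf r}\le\epsilon\mathbf q+\hat{\mathbf r}\mathbf K$ by $\psi$. Since $f_i(\psi_j-\psi_i)\le(F_j-F_i)_+$, Lemma 2 and (4) give

$$(1-\alpha^2)\,\mathcal E(f,\psi)\le\epsilon\psi_q+9\alpha^2\,\mathrm{TV}(F).$$

On an edge with $F_i>F_j$, we have $F_i=f_i$ and $(f_i-f_j)(\psi_i-\psi_j)\ge(F_i-F_j)^2/f_i$. Since $\sum_iw_if_i\le1$, the Cauchy–Schwarz inequality gives $\mathrm{TV}(F)^2\le\mathcal E(f,\psi)$. Solving the resulting quadratic inequality,

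$$\mathrm{TV}(F)\le\sqrt{16\,\epsilon\psi_q/15}+9.6\,\alpha^2,\qquad\text{where }\psi_q\le\ln(4\,\mathrm{vol}(S)/w_q).$$

The sweep sets $U_t=\{i:f_i>t\}$ satisfy

$$\int_\tau^\infty\mathrm{cut}(U_t)\,dt=\mathrm{TV}(F),\qquad\int_\tau^\infty\mathrm{vol}(U_t)\,dt\ge\sum_{i\in S}w_i(f_i-\tau)\ge\frac14 .$$

Hence some nonempty $U_t$ with $t\ge\tau$ has $\phi(U_t)\le4\,\mathrm{TV}(F)$.

For $\mathbf r$, put $F'_i=\max(r_i/w_i,\tau)$. Then $\mathrm{TV}(F')\le\mathrm{TV}(F)+\|\mathbf r-\hat{\mathbf r}\|_1\le\mathrm{TV}(F)+\alpha$, and the same averaging applies. □

### 6.2 The limits of the two sweeps

The graphs in the next two theorems are unweighted and have maximum degree 4. Each contains a set $S$ with $\mathrm{vol}(S)\le\mathrm{vol}(V)/8$ and $\phi(S)=O(1/n)$. We allow every threshold $\tau\ge n^{-2}$, which includes all thresholds used by Theorem 5.

**Theorem 6** *Consider the cyclic ratchet with $N\ge8$ cells and $n=4N$ nodes. For all $c$, $q$ and $\tau\ge n^{-2}$, every nonempty sweep set $U$ of $\mathbf r$ with $\mathrm{vol}(U)\le\mathrm{vol}(V)/2$ has $\phi(U)=\Omega(\alpha/\ln n)$.*

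Here $S$ consists of $\lfloor N/8\rfloor$ consecutive cells.

*Proof* Let $q$ lie in cell 0, and put $f_t=r_{l_t}=c\,\hat r_{x_t}/4$ for $1\le t\le N-1$. Lemma 3(iii) gives

$$r_{x_t}/4\ge(1/c+c\alpha/22)f_t\ge(1+\alpha/22)f_t. \tag{12}$$

We claim that $f_t$ is log-convex. Lift the killed chain $\mathbf K_c$ to the infinite ratchet. For $t\ge1$, it must visit $x_t$ before $x_{t+1}$, and $x_{-t}$ before $x_{-t-1}$. By the strong Markov property and translation invariance, its expected numbers of visits to the nodes $x_t$ form a geometric sequence on each side of cell 0. Projecting back to the cycle expresses $f_t$ as a sum of positive geometric sequences, which proves the claim.

Call a cell *full* if it lies in $U$, and *split* if it meets both $U$ and its complement. Let $n_f$ and $n_s$ count these cells. Then $\mathrm{cut}(U)\ge\max\{1,n_s\}$ and $\mathrm{vol}(U)\le10(n_f+n_s)$. It suffices to show

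$$n_f=O\big((n_s+1)\ln n/\alpha\big).$$

If all cells $1,\dots,N-1$ meet $U$, this follows from $n_f\le N/2$. Otherwise, by log-convexity, $\{t:f_t>\tau\}$ consists of disjoint initial and final segments of $\{1,\dots,N-1\}$, possibly empty. Reversing the indices if necessary, let the longer one be $\{1,\dots,k\}$. Then $n_f\le2k+1$, and we may assume $k\ge2$.

Let $k+j$ be the first later cell that misses $U$. The $j-1$ cells in between are split. Log-convexity and $f_1\le1$ give

$$f_{k+j}\ge f_k(f_k/f_1)^{j/(k-1)}>\tau\,n^{-2j/(k-1)} .$$

On the other hand, (12) gives $(1+\alpha/22)f_{k+j}\le\tau$. Hence $n_s+1\ge j=\Omega(\alpha k/\ln n)$, as required. □

For small α and $n=\Theta(\alpha^{-4})$, Theorems 5 and 6 separate the two sweeps on the same graph. The corrected sweep achieves $O(\alpha^2\sqrt{\ln(1/\alpha)})$, while the uncorrected one remains at $\Omega(\alpha/\ln(1/\alpha))$. The remaining α² term is also necessary.

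**Theorem 7** *For every α, there are arbitrarily large graphs of the kind described above such that, for all $c$, $q$ and $\tau\ge n^{-2}$, every nonempty sweep set $U$ of $\hat{\mathbf r}$ or $\mathbf r$ has $\phi(U)=\Omega(\alpha^2)$.*

*Proof* Start with a complete binary tree of depth $h=8k$. Divide its leaves into eight groups according to their ancestor at depth 3. On each group, place a 3-regular graph in which every set $A$ of at most half the nodes has $\Omega(|A|)$ boundary edges. Such graphs exist for all large even sizes [5]. Subdivide each added edge by a midpoint, which has depth $h+1$. Call the result $B$.

Take $B[L]$, where $L=O(\alpha^{-2})$ is the least length with $\Lambda\ge2^{48}$. Then $n=\Theta(L2^{8k})$. The part at and below one junction of depth 3 is the required set $S$.

*Sweep sets contain few junctions.* Fix a ratchet containing $q$. Call a junction $v$ *remote* if its depth exceeds $7k$ and its distance in $B$ from both ends of this ratchet is at least $2k$. A walk in $B$ from either end to $v$ has $s\ge2k$ moves, of which at least $(s-k)/2\ge s/4$ increase the depth. By Lemma 4, each such move has probability at most $1/\Lambda$, unless it starts at the root. The skeleton therefore reaches $v$ before $o$ with probability at most

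$$\sum_{s\ge2k}4^s\Lambda^{-s/4}\le2\cdot2^{-20k}.$$

Reversibility also gives $[\mathbf K^t]_{o,v}\le2\Lambda^{-7k}$ for every $t$. Thus $[\mathbf K^t]_{q,v}\le3\cdot2^{-20k}$ for every $t$. By Lemma 1,

$$\hat r_v\le r_v\le\tfrac43\mu_v\le4\cdot2^{-20k}<n^{-2}$$

once $k$ is large in terms of α. So $U$ contains no remote junction. There are only $O(2^{7k})$ other junctions, and hence $U$ contains less than half of each group of leaves.

*Such sets expand.* Let $U_0$ be the set of junctions in $U$. Suppose it has $n_1$ inner tree nodes, $n_2$ leaves and $n_3$ midpoints, and that $b$ edges of $B$ leave it. Expansion gives $n_2=O(b)$. Counting edges to children gives $2n_1\le b+n_1+n_2$. Counting edges at midpoints gives $2n_3\le b+3n_2$. Hence $|U_0|=O(b)$.

Count each ratchet together with its ends. At most $2|U_0|$ ratchets lie inside $U$. The number that meet both $U$ and its complement is at least $b$ and at most $\mathrm{cut}(U)$. Each ratchet has volume $O(L)$, so $\mathrm{vol}(U)=O(L)\,\mathrm{cut}(U)$. □

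## 7 Conclusions

On undirected graphs, a single autoregressive proposal does not change the law of a step. Memory therefore acts at two scales. It reweights individual nodes by order α, and it transports mass with a drift of order α². For α ≤ 1/4, we have shown that this makes α⁴ the critical restart probability, both for closeness to first-order personalized PageRank and for retention in a community. Removing the local reweighting improves the worst-case sweep guarantee from α to α², up to logarithmic factors.

The lower bounds are worst-case statements with small constants, and they do not conflict with the empirical gains in [20]. We have not tested the corrected sweep on real networks. The cancellation relies on symmetric adjacency and on the autoregressive form, so our results do not cover directed graphs or transition probabilities fitted to flow data.
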